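# A Newton method for affine monotone SOCCPs with an iteration bound governed by the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order cone complementarity problem (SOCCP) defined by an affine monotone pair $F,G$ and by $m$ cones of arbitrary dimensions. Let $d\le m$ be the rank of the Jacobian of $G$. For a linear second-order cone program, $d$ is the number of equality constraints. We give an interior Newton method which, from a centered starting point and in exact arithmetic, reduces the complementarity gap by a factor $\varepsilon$ in $O(\sqrt d\,\log^{10}(2m)\log(2m/\varepsilon))$ iterations. The standard bound is $O(\sqrt m\log(1/\varepsilon))$. In a randomized version, each iteration solves only polylogarithmically many linear systems. If a solution exists and a bound on its size is known, a corresponding result holds for the Fischer-Burmeister residual from any starting point. These results extend the Lee-Sidford bound from linear programming to second-order cones. The method follows a target given by a Fischer-Burmeister root of many variables, and the proof rests on the fact that this root has Lipschitz constant one.

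**Key words.** Second-order cone, complementarity, Fischer-Burmeister function, leverage scores, Newton's method, iteration complexity.

# 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be affine mappings with Jacobians $F'$ and $G'$. The *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ such that

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0, \tag{1}$$

where $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ and $\mathcal K^l=\{(a_0,\bar a)\in\mathbb R\times\mathbb R^{l-1}: a_0\ge\|\bar a\|\}$. We assume throughout that the pair is *monotone*, meaning that

$$\langle F'\zeta,G'\zeta\rangle\ge0\ \text{ for all }\zeta,\qquad \ker F'\cap\ker G'=\{0\}. \tag{2}$$

Put $d=\operatorname{rank}G'$, and suppose that a matrix $A\in\mathbb R^{d\times n}$ with $\operatorname{range}A^T=\operatorname{range}G'$ is given. We consider the range $1\le d\le m$.

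One special case is $F(\zeta)=\zeta$ and $G(\zeta)=H\zeta+q$, where $H$ is positive semidefinite of rank $d$ and need not be symmetric. Another is the linear second-order cone program (SOCP)

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K. \tag{3}$$

As in [4], its optimality conditions take the form (1) with

$$F(\zeta)=\hat x+\big(I-A^T(AA^T)^{-1}A\big)\zeta,\qquad G(\zeta)=c-A^T(AA^T)^{-1}A\zeta,$$

where $A\hat x=b$. The dual of (3) optimizes a linear function of $d$ variables under $m$ cone constraints, so convex quadratic constraints are included.

Pan and Chen [17] treat the SOCCP by a semismooth Newton method for the equation $\Phi_\tau(\zeta):=\phi_\tau(F(\zeta),G(\zeta))=0$. Here

$$\phi_\tau(x,y)=\Big[\tfrac\tau4(x+y)^2+\big(1-\tfrac\tau4\big)(x-y)^2\Big]^{1/2}-(x+y),\qquad 0<\tau<4, \tag{4}$$

with squares and roots taken blockwise in the Jordan algebra. This family extends that of Kanzow and Kleinmichel [10], and $\tau=2$ gives the Fischer-Burmeister (FB) function. Two of their three test problems have about 800 cones and only 123 equations. The third has 915 equations and takes several times as many iterations. This suggests asking whether the work of a Newton method can be bounded in terms of $d$ rather than $m$.

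The standard bounds depend on $m$. Interior-point methods need $O(\sqrt m\log(1/\varepsilon))$ iterations [7, 14, 16], and a polynomial bound has recently been obtained for a smoothing Newton method [5]. The following earlier results involve $d$.

- The universal barrier [15] replaces $\sqrt m$ by $\sqrt d$ for (3), but its evaluation requires integration over $d$-dimensional convex bodies.
- For convex quadratic constraints, Anstreicher's combined volumetric barrier [2] gives the factor $(md)^{1/4}$.
- For minimizing a maximum of Euclidean norms, block Lewis weights give $d^{1/3}\varepsilon^{-2/3}$ linear systems up to logarithmic factors [13]. This bound is polynomial in $1/\varepsilon$.
- For linear programming, Lee and Sidford [12] proved that $\sqrt d\log(1/\varepsilon)$ linear systems suffice, up to logarithmic factors.

In this paper we prove the last bound for all problems (1)–(2), with no dependence on the dimensions of the cones. We know of no earlier result of this kind for SOCPs. Theorem 6.1 assumes a centered starting point. Theorem 6.2 allows any starting point, and assumes instead that a solution exists within a known bound. Neither theorem needs strict complementarity, nondegeneracy or uniqueness. The method is an interior one and differs from the algorithm of [17]. Its logarithmic factors are large, and we make no claim of practical efficiency.

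The framework comes from linear programming. Target following is due to Jansen et al. [9]. Leverage-based weights, a mixed norm and a potential that tolerates noisy weights are due to Lee and Sidford [12]. The damped scaling and the unequal primal and dual steps follow van den Brand, Lee, Sidford and Song [3]. The random estimation of leverage scores goes back to Spielman and Srivastava [19].

That framework needs a contraction: when the iterate moves toward its target, the target must move by less. Our contribution is a target with this property for second-order cones. On each cone it is a regularized FB root $(\sum_j(a^j)^2)^{1/2}$, where the $a^j$ are the blocks of an orthonormal basis of a scaled copy of $\operatorname{range}A^T$. Pan and Chen show that the root in (4) has a Lipschitz constant independent of $\tau$ [17, Proposition 3.1]. Our argument uses the sharp form of this fact, with constant one and any number of terms.

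Throughout, $x_i$ is the $i$th block of $x\in\mathbb R^n$, and $X_i$ is the $i$th block of rows of a matrix $X$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A dot denotes a derivative along a curve. Arithmetic is exact.

# 2 Preliminaries

For $a=(a_0,\bar a)$ and $p=(p_0,\bar p)$ in $\mathbb R\times\mathbb R^{l-1}$, let

$$a\circ p=L_ap,\qquad L_a=\begin{pmatrix}a_0&\bar a^T\\ \bar a&a_0I\end{pmatrix},\qquad e=(1,0),\qquad a^2=a\circ a=(\|a\|^2,\,2a_0\bar a).$$

The same symbols are used blockwise on $\mathbb R^n$. The next two groups of facts are standard [1, 6, 16].

**Property 2.1**

**(a)** *The extreme eigenvalues of $L_a$ are $a_0\pm\|\bar a\|$. Hence $\|L_a\|\le\sqrt2\|a\|$, and $a\in\operatorname{int}\mathcal K^l$ if and only if $L_a\succ O$.*

**(b)** *Every square lies in $\mathcal K^l$, and every element of $\mathcal K^l$ has a unique square root in $\mathcal K^l$. If $z\in\mathcal K^l$ and $z^2-\theta e\in\mathcal K^l$ with $\theta\ge0$, then $L_z\succeq\sqrt\theta\,I$.*

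Let $\mathcal G$ be the group of invertible block diagonal matrices $W$ with $W\mathcal K=\mathcal K$. A *Nesterov-Todd scaling* of $x,y\in\operatorname{int}\mathcal K$ is a matrix $W\in\mathcal G$ such that $W^{-1}x=W^Ty$.

**Property 2.2**

**(a)** *The orthogonal members of $\mathcal G$ fix $e$ and preserve the Jordan product. The Lie algebra of $\mathcal G$ consists of the matrices $L_p+\Omega$, where $\Omega$ is block diagonal and skew-symmetric with $\Omega e=0$.*

**(b)** *There is a unique symmetric positive definite Nesterov-Todd scaling. It depends smoothly on $(x,y)$ and is computable in $O(n)$ operations. Each of its blocks is a multiple of $I$ plus a matrix of rank at most two. Every other scaling is obtained from it by right multiplication with an orthogonal member of $\mathcal G$.*

**(c)** *If $x\circ y=\nu e$, then $W^{-1}x=\sqrt\nu\,e$.*

The following inequality is the main tool. For two terms, inequalities of this type appear in [8].

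**Lemma 2.1** *Let $a^1,\dots,a^N\in\mathbb R^l$ and $z=(\sum_j(a^j)^2)^{1/2}$. Then*

$$\sum_j\|a^j\circ p\|^2\le\|z\circ p\|^2\qquad\text{for all }p\in\mathbb R^l. \tag{5}$$

*Consequently, the mapping $(a^1,\dots,a^N)\mapsto z$ has Lipschitz constant one.*

**Proof.** Both $z$ and the left side of (5) are unchanged when the $a^j$ are recombined by an orthogonal $N\times N$ matrix. We may therefore assume that $a_0^j=0$ for $j\ge2$. We may also assume that $z\ne0$. With $t=a_0^1$, the definition of $z$ reads

$$z_0^2+\|\bar z\|^2=t^2+\sum_j\|\bar a^j\|^2,\qquad z_0\bar z=t\,\bar a^1 .$$

Thus $z_0^2$ is the larger root of $X^2-(t^2+\sum_j\|\bar a^j\|^2)X+t^2\|\bar a^1\|^2$. This polynomial is nonpositive at $X=t^2$, so $\lambda_1:=1-t^2/z_0^2\ge0$. Put $\lambda_j=1$ for $j\ge2$. Then $z_0^2-t^2=\sum_j\lambda_j\|\bar a^j\|^2$.

For any $a$ we have

$$\|a\circ p\|^2=p_0^2\|a\|^2+4p_0a_0\langle\bar a,\bar p\rangle+a_0^2\|\bar p\|^2+\langle\bar a,\bar p\rangle^2 .$$

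The first two terms are linear in $a^2$, so they contribute equally to the two sides of (5). The remaining terms give

$$\|z\circ p\|^2-\sum_j\|a^j\circ p\|^2=\sum_j\lambda_j\big(\|\bar a^j\|^2\|\bar p\|^2-\langle\bar a^j,\bar p\rangle^2\big)\ge0 .$$

For the last claim, consider $z_\theta=(\sum_j(a^j)^2+\theta e)^{1/2}$ with $\theta>0$. The adjoint of its derivative is $q\mapsto(a^j\circ L_{z_\theta}^{-1}q)_j$. This has norm at most one, by (5) with the additional term $\sqrt\theta\,e$. Now let $\theta\to0$. $\square$

In particular, (4) gives

$$\|\phi_\tau(x,y)-\phi_\tau(x',y')\|\le2\big(\|x-x'\|+\|y-y'\|\big). \tag{6}$$

We close this section by fixing the parameters:

$$\beta=\frac1{\lceil\ln m\rceil+4},\qquad \eta=\frac{\beta^2}{16},\qquad \kappa=\frac{\eta}{16},\qquad M=\frac{28}{\kappa},$$

$$\rho=c_1\beta^3,\qquad k=\Big\lceil\frac1{c_2\beta}\Big\rceil,\qquad \alpha=c_3\beta^6,\qquad \bar\sigma=\frac{c_4\beta^{10}}{\sqrt d}.$$

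The positive absolute constants $c_1,\dots,c_4$ are chosen in this order, each sufficiently small in terms of the earlier ones. In Section 4 and Proposition 5.1, the constants hidden by $O(\cdot)$ are absolute and do not depend on the $c_j$.

# 3 Properties of the target function

A *state* is a triple $(\zeta,\mu,\gamma)$ such that $x=F(\zeta)$ and $y=G(\zeta)$ lie in $\operatorname{int}\mathcal K$, $\mu>0$, and $d/m\le\gamma\le2d/\rho$. Given a state and a Nesterov-Todd scaling $W$, set

$$v=\frac{W^{-1}x}{\sqrt\mu}=\frac{W^Ty}{\sqrt\mu},\qquad \Theta=\operatorname{diag}\big(\|v_i\|^{-\beta}I,\ i=1,\dots,m\big).$$

Let the columns $B^1,\dots,B^d$ of $B\in\mathbb R^{n\times d}$ be an orthonormal basis of $\operatorname{range}(\Theta W^TA^T)$, and let $P=BB^T$. Define

$$T_i=\sum_{j=1}^d(B_i^j)^2,\qquad \ell_i=\langle T_i,e\rangle=\|B_i\|_F^2,\qquad \theta_i=\eta\ell_i+\gamma .$$

The *target* $z$, the *residual* $r$ and the *potential* $\Psi$ are

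$$z_i=(T_i+\theta_ie)^{1/2},\qquad r_i=\frac{v_i-z_i}{\|v_i\|},\qquad \Psi=\sum_{i=1}^m\|r_i\|^k. \tag{7}$$

These quantities do not depend on the choice of basis. Replacing $W$ by $WQ$, with $Q\in\mathcal G$ orthogonal, multiplies $v$, $z$ and $r$ by $Q^T$. Hence $\Psi$ depends only on the state.

To differentiate $z$, define linear mappings $\mathcal B:\mathbb R^n\to\mathbb R^{n\times d}$ and $\mathcal R:\mathbb R^{n\times d}\to\mathbb R^n$, and a matrix $J$, by

$$(\mathcal Bq)_i^j=B_i^j\circ L_{z_i}^{-1}q_i,\qquad (\mathcal RX)_i=\eta\langle B_i,X_i\rangle L_{z_i}^{-1}e,\qquad J=(\mathcal B^*+\mathcal R)(I-P)\mathcal B .$$

Here $P$ acts on each column, and the adjoint of $\mathcal B$ is given by $(\mathcal B^*X)_i=L_{z_i}^{-1}\sum_jB_i^j\circ X_i^j$.

**Lemma 3.1** *At every state the following hold.*

**(a)** *$\sum_i\ell_i=d$, $\ \|z_i\|^2=\ell_i+\theta_i$, $\ \frac\eta2\|z_i\|^2\le\theta_i\le\|z_i\|^2$, and $L_{z_i}\succeq\sqrt{\theta_i}\,I$.*

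**(b)** *$\|(\mathcal Bq)_i\|_F^2+\theta_i\|L_{z_i}^{-1}q_i\|^2\le\|q_i\|^2$.*

**(c)** *$(\mathcal B^*B)_i=z_i-\theta_iL_{z_i}^{-1}e$, and $\|((\mathcal B^*+\mathcal R)X)_i\|\le2\|X_i\|_F$.*

**(d)** *$\|(PX)_i\|_F\le\sqrt{\ell_i}\,\|X\|_F$ for every vector or matrix $X$ with $n$ rows.*

**Proof.** Part (a) follows from the definitions and Property 2.1. Part (b) is (5) for the vectors $B_i^1,\dots,B_i^d,\sqrt{\theta_i}\,e$. The identity in (c) holds because $T_i=z_i^2-\theta_ie$. On each block, $\mathcal B^*$ has norm at most one by (b), and $\mathcal R$ has norm at most $\eta\sqrt{\ell_i/\theta_i}\le\sqrt\eta$. This gives the bound in (c). Part (d) follows from $(PX)_i=B_iB^TX$. $\square$

Let $\Pi_v$ be the block diagonal projector with blocks $v_iv_i^T/\|v_i\|^2$. Along a smooth curve of states, write

$$\xi=\frac{W^{-1}\dot x}{\sqrt\mu},\qquad \omega=\frac{W^T\dot y}{\sqrt\mu},\qquad u=\frac{\xi+\omega}2,\qquad u'=\frac{\xi-\omega}2,\qquad \sigma=\frac{\dot\mu}{2\mu}.$$

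**Proposition 3.1** *Along a smooth curve of states, the scaling can be chosen smoothly, with any prescribed initial value, so that*

$$\dot W=WL_p\quad\text{with}\quad p=L_v^{-1}u',\qquad\quad \dot v=u-\sigma v, \tag{8}$$

$$\dot z=JL_zL_v^{-1}(u'-\beta\Pi_vu)+\tfrac12\dot\gamma\,L_z^{-1}e. \tag{9}$$

**Proof.** Let $\bar W$ be the symmetric positive definite scaling, and write $\bar W^{-1}\dot{\bar W}=L_q+\Omega$ as in Property 2.2. Put $W=\bar WQ$, where the orthogonal matrix $Q\in\mathcal G$ solves $\dot Q=-\Omega Q$. Then $W^{-1}\dot W=L_p$ with $p=Q^Tq$. Differentiating the two expressions for $v$ gives

$$\dot v+\sigma v=\xi-p\circ v=\omega+p\circ v,$$

which proves (8).

Let $\Gamma=\Theta W^TA^T$. The $i$th block of $\dot\Theta\Theta^{-1}$ is $(\beta\sigma-\beta\langle v_i,u_i\rangle/\|v_i\|^2)I$. Since $L_v^{-1}v=e$, we obtain

$$\dot\Gamma=(L_{\tilde p}+\beta\sigma I)\Gamma,\qquad \tilde p=L_v^{-1}(u'-\beta\Pi_vu).$$

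For a smooth orthonormal basis $B$ of the range of $\Gamma$, it follows that

$$(I-P)\dot B=(I-P)L_{\tilde p}B=(I-P)\mathcal BL_z\tilde p .$$

The other component, $P\dot B=B(B^T\dot B)$, does not change $T_i$ or $\ell_i$, because $B^T\dot B$ is skew-symmetric. Differentiating $z_i^2=T_i+(\eta\ell_i+\gamma)e$ gives $\dot z=(\mathcal B^*+\mathcal R)\dot B+\frac12\dot\gamma L_z^{-1}e$, and (9) follows. $\square$

# 4 Contraction estimates

In this section we show that a suitable Newton direction moves the target less than it moves the iterate. Define

$$E_v=I-\Pi_v+\sqrt{\tfrac{1+\beta}{1-\beta}}\;\Pi_v,\qquad C_v=\tfrac12(E_v+E_v^{-1})=I-\Pi_v+\tfrac1{\sqrt{1-\beta^2}}\,\Pi_v .$$

The matrices $\Pi_z$ and $C_z$ are defined in the same way from $z$.

**Proposition 4.1** *At every state, the matrix $N=C_z^{-1}JC_z^{-1}-\beta\Pi_z$ satisfies*

$$\|Nq\|\le(1-\kappa)\|q\|,\qquad \|(Nq)_i\|\le(1-\kappa)\|q_i\|+2\sqrt{\ell_i}\,\|q\|. \tag{10}$$

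**Proof.** Write $\tilde a=C_z^{-1}a$, so that $\|\tilde a\|^2=\|a\|^2-\beta^2\|\Pi_za\|^2$. Let

$$Z=I-C_z^{-1}\mathcal B^*(I-P)\mathcal BC_z^{-1}.$$

This matrix is symmetric and $Z\preceq I$. By Lemma 3.1 (b),

$$\langle a,Za\rangle\ge\beta^2\|\Pi_za\|^2+\sum_i\theta_i\|L_{z_i}^{-1}\tilde a_i\|^2+\|P\mathcal B\tilde a\|_F^2. \tag{11}$$

Since $\|L_{z_i}\|^2\le2\|z_i\|^2\le4\theta_i/\eta$, the middle term is at least $\frac\eta4\|\tilde a\|^2$. Therefore $Z\succeq\frac\eta4I$.

Split $N=N_1+N_2$, where

$$N_1=I-Z-\beta\Pi_z,\qquad N_2=C_z^{-1}\mathcal R(I-P)\mathcal BC_z^{-1}.$$

Let $a$ and $q$ be unit vectors. Because $\beta\le\frac14$, we have $-(I-\frac34Z)\preceq N_1\preceq I-\frac34Z$. Polarization gives

$$\langle a,N_1q\rangle\le1-\tfrac38\big(\langle a,Za\rangle+\langle q,Zq\rangle\big). \tag{12}$$

For the other part,

$$\langle a,N_2q\rangle=\sum_i\Big(\eta\|z_i\|\,\langle e,L_{z_i}^{-1}\tilde a_i\rangle\Big)\cdot\frac{\langle B_i,(\mathcal B\tilde q)_i-(P\mathcal B\tilde q)_i\rangle}{\|z_i\|}.$$

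By Lemma 3.1 (a), the first factor has modulus at most $\sqrt{2\eta\theta_i}\,\|L_{z_i}^{-1}\tilde a_i\|$. By Lemma 3.1 (a) and (c), the second has modulus at most

$$\|(\Pi_zq)_i\|+\sqrt{\theta_i}\,\|L_{z_i}^{-1}\tilde q_i\|+\|(P\mathcal B\tilde q)_i\|_F .$$

The Cauchy-Schwarz inequality and (11) now yield

$$\langle a,N_2q\rangle\le\sqrt{2\eta(\beta^{-2}+2)}\,\sqrt{\langle a,Za\rangle\langle q,Zq\rangle}\le\tfrac14\big(\langle a,Za\rangle+\langle q,Zq\rangle\big).$$

Adding (12) and using $Z\succeq\frac\eta4I$, we get $\langle a,Nq\rangle\le1-\eta/16$. This is the first inequality in (10).

So far we have used only that $P$ is an orthogonal projector. The same bound therefore holds for the matrix $N^0$ obtained by replacing $P$ with $0$ in $J$, while keeping $B$. Since $N^0$ is block diagonal, $\|(N^0q)_i\|\le(1-\kappa)\|q_i\|$. Finally,

$$N^0-N=C_z^{-1}(\mathcal B^*+\mathcal R)P\mathcal BC_z^{-1},$$

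and Lemma 3.1 (b)–(d) gives $\|((N^0-N)q)_i\|\le2\sqrt{\ell_i}\|q\|$. $\square$

For positive weights $s_1,\dots,s_m$, define the mixed norm

$$\|h\|_s=\max\Big\{\max_i\frac{\|h_i\|}{s_i},\ M\|h\|\Big\},$$

and let $\|\cdot\|_s^*$ be its dual norm. Both are nondecreasing functions of the norms of the blocks. In particular, $\|Dh\|_s\le\|D\|\,\|h\|_s$ for every block diagonal matrix $D$.

Call a curve of states *admissible* if either $\mu\gamma$ is constant or $\gamma\equiv d/m$. Along such a curve we use the scaling of Proposition 3.1 and put

$$h=\tfrac12(E_v^{-1}\xi+E_v\omega),\qquad h'=\tfrac12(E_v^{-1}\xi-E_v\omega). \tag{13}$$

**Theorem 4.1** *Consider a point of an admissible curve at which*

$$\|r_i\|\le2\rho\quad\text{and}\quad\tfrac34s_i\le\|v_i\|\le\tfrac54s_i\qquad\text{for all }i. \tag{14}$$

*Then the following hold.*

**(a)** *$L_{v_i}\succeq\frac\beta8\|v_i\|I$, and $\|\xi\|_s+\|\omega\|_s=O(\|h\|_s)$.*

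**(b)** *There is a vector $w$ such that $\|v_i\|\dot r_i=(C_v(h+w))_i$ for all $i$, and*

$$\|w\|_s\le(1-\kappa/3)\|h\|_s+2M\sqrt d\,|\sigma| .$$

**Proof.** (a) By Lemma 3.1 (a), $L_{z_i}\succeq\frac{\beta}{4\sqrt2}\|z_i\|I$. Also $\|L_{v_i}-L_{z_i}\|\le2\sqrt2\rho\|v_i\|$. This proves the first claim when $c_1$ is small. We also note that $\sqrt{\ell_i}\le\|z_i\|\le2s_i$.

By (2),

$$\|h\|^2-\|h'\|^2=\langle\dot x,\dot y\rangle/\mu\ge0 .$$

As $h-h'=E_v\omega$ and $E_v\succeq I$, it follows that $\|\omega\|\le2\|h\|$.

Next, $\gamma\le\|z_i\|^2\le2d+\gamma\le3m\gamma$. Hence the condition number of $\Theta$ is at most $(2\sqrt{3m})^\beta\le\exp(1/2)$. Since $\dot y\in\operatorname{range}A^T$, we have $\Theta\omega=P\Theta\omega$, and Lemma 3.1 (d) gives $\|\omega_i\|\le\exp(1/2)\sqrt{\ell_i}\|\omega\|$. Using $\|E_v\|\le\sqrt{5/3}$, we conclude that

$$\|h'\|\le\|h\|,\qquad \|h_i'-h_i\|\le5\sqrt{\ell_i}\,\|h\|. \tag{15}$$

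Thus $\|h'\|_s\le2\|h\|_s$. The second claim follows from $\xi=E_v(h+h')$ and $\omega=E_v^{-1}(h-h')$.

(b) The identity $\frac12(E_v-E_v^{-1})=\beta\Pi_vC_v$ gives

$$u=C_v(h+\beta\Pi_vh'),\qquad u'=C_v(h'+\beta\Pi_vh),\qquad u'-\beta\Pi_vu=C_v^{-1}h' .$$

Differentiate $r_i$ in (7) and insert (8) and (9). The result is

$$\|v_i\|\dot r_i=\big(C_v(h-\widetilde Nh')\big)_i-\frac{\langle v_i,u_i\rangle}{\|v_i\|}\,r_i+f_i, \tag{16}$$

where

$$\widetilde N=C_v^{-1}JL_zL_v^{-1}C_v^{-1}-\beta\Pi_v,\qquad f=-\sigma z-\tfrac12\dot\gamma L_z^{-1}e .$$

We first bound $Nh'$. By (10) and (15), $\|Nh'\|\le(1-\kappa)\|h\|$ and $\|(Nh')_i\|\le(1-\kappa)\|h_i\|+14s_i\|h\|$. Since $14/M=\kappa/2$,

$$\|Nh'\|_s\le(1-\kappa/2)\|h\|_s. \tag{17}$$

We next compare $\widetilde N$ with $N$. Lemma 3.1 gives $\|Jq\|\le2\|q\|$ and $\|(Jq)_i\|\le2\|q_i\|+2\sqrt{\ell_i}\|q\|$, so $\|Jq\|_s=O(\|q\|_s)$. By (14) and part (a), each of the block diagonal matrices

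$$L_zL_v^{-1}-I,\qquad \Pi_v-\Pi_z,\qquad C_v^{-1}-C_z^{-1}$$

has norm $O(\rho/\beta)$. Therefore $\|(\widetilde N-N)h'\|_s=O(\rho/\beta)\|h\|_s$. The middle terms of (16) form a vector of mixed norm $O(\rho)\|h\|_s$. Since $\rho/\beta=256c_1\kappa$, these two errors total at most $\frac\kappa6\|h\|_s$ when $c_1$ is small.

It remains to bound $f$. If $\mu\gamma$ is constant, then $\dot\gamma=-2\sigma\gamma$, and Lemma 3.1 (c) gives

$$f=-\sigma(z-\gamma L_z^{-1}e)=-\sigma(\mathcal B^*+\mathcal R)B,\qquad \|f_i\|\le2|\sigma|\sqrt{\ell_i}.$$

If $\gamma\equiv d/m$, then $f=-\sigma z$ and $\|z\|^2=(2+\eta)d$. In both cases $\|f\|_s\le2M\sqrt d\,|\sigma|$. Combining these bounds with (16), (17) and $\|C_v^{-1}\|\le1$ proves (b). $\square$

# 5 The Newton step and sampling of the target

We now define a step that needs only an approximation $\hat z$ of the target. At the current state, set

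$$s_i=\|v_i\|,\qquad \hat r_i=\frac{v_i-\hat z_i}{s_i},\qquad \hat g_i=\frac{\|\hat r_i\|^{k-2}}{s_i}\,(C_v\hat r)_i .$$

Choose

$$h\in\operatorname{argmin}\{\langle\hat g,q\rangle:\ \|q\|_s\le\alpha\}. \tag{18}$$

Explicitly, take $h_i=0$ if $\hat g_i=0$, and otherwise $h_i=-\min\{\alpha s_i,\lambda\|\hat g_i\|\}\,\hat g_i/\|\hat g_i\|$. Here $\lambda\in(0,\infty]$ is the largest value for which $M\|h\|\le\alpha$, and it can be found by sorting. Then solve the Newton system

$$(F'+DG')\Delta\zeta=2\sqrt\mu\,WE_vh,\qquad D=WE_v^2W^T. \tag{19}$$

This system is nonsingular. Indeed, if $F'\zeta=-DG'\zeta$, then (2) and $D\succ O$ force $G'\zeta=F'\zeta=0$, and hence $\zeta=0$.

**Proposition 5.1** *Suppose that $\Psi\le\rho^k$ at the state $(\zeta,\mu,\gamma)$, that $\|\hat r_i-r_i\|\le\alpha$ for all $i$, and that $|\sigma|\le\bar\sigma$. Let $\mu^+=\mu\exp(2\sigma)$. Let $\gamma^+\in[d/m,2d/\rho]$ satisfy either $\mu^+\gamma^+=\mu\gamma$ or $\gamma^+=\gamma=d/m$. Then $(\zeta+\Delta\zeta,\mu^+,\gamma^+)$ is a state at which $\Psi\le\rho^k$.*

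**Proof.** For $t\in[0,1]$, let $\zeta(t)=\zeta+t\Delta\zeta$ and $\mu(t)=\mu\exp(2\sigma t)$, and choose $\gamma(t)$ according to the case at hand. Equation (19) says that the vector $h(0)$ in (13) is the vector $h$ in (18).

By Theorem 4.1 (a) at $t=0$, we have $\|\xi(0)\|_s+\|\omega(0)\|_s=O(\alpha)$ and $L_{v_i}\succeq\beta s_iI/8$. Hence $v+t\xi(0)$ and $v+t\omega(0)$ stay in $\operatorname{int}\mathcal K$, and so do $x(t)$ and $y(t)$. We thus have an admissible curve on all of $[0,1]$.

Put $U(t)=W(0)^{-1}W(t)$. Then $\dot U=UL_p$, and

$$\xi(t)=\exp(-\sigma t)\,U^{-1}\xi(0),\qquad \omega(t)=\exp(-\sigma t)\,U^T\omega(0). \tag{20}$$

Let $[0,t^*]\subseteq[0,1]$ be the largest interval on which (14) and $\|U-I\|\le\frac12$ hold. On this interval, (20) gives $\|h(t)\|_s=O(\alpha)$. By (8) and Theorem 4.1,

$$\|p_i\|=O(\alpha/\beta),\qquad \|\dot v_i\|=O(\alpha s_i),\qquad \|\dot r_i\|=O(\alpha).$$

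Integration yields

$$\|U(t)-I\|=O(\alpha/\beta),\qquad \|v_i(t)-v_i(0)\|=O(\alpha s_i),\qquad \|r_i(t)-r_i(0)\|=O(\alpha). \tag{21}$$

For small $c_3$, the conditions defining $t^*$ therefore hold strictly at $t^*$. This forces $t^*=1$.

From (13), (20) and (21) we get $\|h(t)-h\|_s=O(\alpha^2/\beta)$. Moreover, $M\sqrt d\,\bar\sigma=O(c_4\beta^8)$, while $\kappa\alpha=c_3\beta^8/256$. For small $c_3$ and $c_4$, Theorem 4.1 (b) thus gives

$$\|v_i(t)\|\dot r_i(t)=\big(C_{v(t)}(h+w(t))\big)_i,\qquad \|w(t)\|_s\le(1-\kappa/4)\alpha. \tag{22}$$

We distinguish two cases.

Case (1): $\|r_i(0)\|\le\rho/4$ for all $i$. By (21), $\|r_i(1)\|\le\rho/2$. Hence $\Psi(1)\le m2^{-k}\rho^k\le\rho^k$.

Case (2): $\|r_j(0)\|>\rho/4$ for some $j$. We show that $\dot\Psi\le0$ on $[0,1]$. By (22),

$$\frac1k\dot\Psi(t)=\langle g(t),h+w(t)\rangle,\qquad g_i(t)=\frac{\|r_i(t)\|^{k-2}}{\|v_i(t)\|}\big(C_{v(t)}r(t)\big)_i .$$

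We have $\|r_i(t)-\hat r_i\|=O(\alpha)$, and the derivative of $a\mapsto\|a\|^{k-2}a$ has norm $(k-1)\|a\|^{k-2}$. Since $k\alpha/\rho$ is small,

$$\|g_i(t)-\hat g_i\|=\begin{cases}O(k\alpha/\rho)\,\|\hat g_i\|&\text{if }\|\hat r_i\|\ge\rho/20,\\[2pt] O\big((\rho/10)^{k-1}\big)/s_i&\text{otherwise.}\end{cases}$$

The bound $\|q\|_s^*\le\sum_is_i\|q_i\|$ then gives

$$\|g(t)-\hat g\|_s^*\le O(k\alpha/\rho)\|\hat g\|_s^*+O\big(m(\rho/10)^{k-1}\big).$$

On the other hand, $\|\hat r_j\|\ge\rho/5$ and $s_j^2=O(d+\gamma)=O(m/\rho)$. Testing $\hat g$ against a vector supported on block $j$ shows that

$$\|\hat g\|_s^*\ge\|\hat g_j\|\min\{s_j,1/M\}\ge\frac{(\rho/5)^{k-1}}{O(M\sqrt{m/\rho})}.$$

Consequently,

$$\frac{\|g(t)-\hat g\|_s^*}{\|\hat g\|_s^*}=O\Big(\frac{k\alpha}\rho+2^{-k}Mm\sqrt{m/\rho}\Big).$$

Choosing $c_2$ small controls the second term, and then choosing $c_3$ small controls the first, so that this ratio is at most $\kappa/8$. Since $\langle\hat g,h\rangle=-\alpha\|\hat g\|_s^*$ and $\|h+w(t)\|_s\le2\alpha$,

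$$\frac1k\dot\Psi(t)\le\alpha\|\hat g\|_s^*\Big(-1+\big(1-\tfrac\kappa4\big)+2\cdot\tfrac\kappa8\Big)=0 .$$

This completes the proof. $\square$

The target can be approximated to the required accuracy without forming $B$. Draw independent standard Gaussian vectors $q^1,\dots,q^S\in\mathbb R^n$, and put

$$\hat T_i=\frac1S\sum_{j=1}^S\big((Pq^j)_i\big)^2,\qquad \hat z_i=\Big(\hat T_i+\big(\eta\langle\hat T_i,e\rangle+\gamma\big)e\Big)^{1/2}. \tag{23}$$

Each product $Pq^j$ costs one linear system with the matrix $AW\Theta^2W^TA^T$. The next lemma is proved in the appendix.

**Lemma 5.1** *Let $\delta'\in(0,1)$ and $S\ge156\,(12/(\alpha\beta))^2\ln(2m/\delta')$. At a state with $\Psi\le\rho^k$, the estimate (23) satisfies $\max_i\|\hat r_i-r_i\|\le\alpha$ with probability at least $1-\delta'$.*

# 6 Algorithm and complexity results

A point $\zeta^0$ is *centered* if $F(\zeta^0),G(\zeta^0)\in\operatorname{int}\mathcal K$ and $F(\zeta^0)\circ G(\zeta^0)=\nu e$ for some $\nu>0$. The algorithm has two phases. It first lowers $\gamma$ to $d/m$, which takes the iterate from the usual central path to the new one. It then lowers $\mu$.

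**Algorithm 6.1**

**Step 0.** Given a centered point $\zeta^0$ and $\varepsilon\in(0,1)$, set $\zeta:=\zeta^0$, $\gamma:=2d/\rho$ and $\mu:=\nu/\gamma$.

**Step 1.** If $\gamma=d/m$ and $3d\mu\le\varepsilon m\nu$, stop.

**Step 2.** Compute the symmetric positive definite scaling $W$ and the vector $v$. Take $\hat z=z$ (exact version), or compute $\hat z$ by (23) with fresh samples (randomized version).

**Step 3.** Compute $h$ by (18), solve (19), and set $\zeta:=\zeta+\Delta\zeta$. If $F(\zeta)$ or $G(\zeta)$ is not in $\operatorname{int}\mathcal K$, stop and report failure.

**Step 4.** If $\gamma>d/m$, set $\gamma:=\max\{d/m,\ \gamma\exp(-2\bar\sigma)\}$ and $\mu:=\nu/\gamma$. Otherwise set $\mu:=\mu\exp(-2\bar\sigma)$. Go to Step 1.

**Theorem 6.1** *Suppose that (2) holds, $1\le d\le m$, and $\zeta^0$ is centered.*

**(a)** *The exact version stops after*

$$\mathcal N=O\big(\sqrt d\,\log^{10}(2m)\,\log(2m/\varepsilon)\big)$$

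*iterations, at a point $\zeta$ with $F(\zeta),G(\zeta)\in\operatorname{int}\mathcal K$ and*

$$\langle F(\zeta),G(\zeta)\rangle\le\varepsilon\,\langle F(\zeta^0),G(\zeta^0)\rangle .$$

**(b)** *Let $\delta\in(0,1)$. With $S=O(\log^{14}(2m)\log(2m\mathcal N/\delta))$ samples per iteration, the randomized version achieves the same with probability at least $1-\delta$.*

**(c)** *An iteration of the randomized version solves one system with a matrix $F'+DG'$ and $S$ systems with a single matrix $AD'A^T$. Here $D$ and $D'$ are block diagonal and positive definite, and each block is a multiple of $I$ plus a matrix of rank at most three. The remaining work is $O(S)$ products with $A$, $A^T$, $F'$ and $G'$, and $O(Sn+m\log m)$ operations.*

**Proof.** Initially $v=\sqrt\gamma\,e$, by Property 2.2 (c). Hence

$$(z_i+v_i)\circ(z_i-v_i)=T_i+\eta\ell_ie .$$

The right side has norm at most $2d$, and $L_{z_i+v_i}\succeq2\sqrt\gamma\,I$. Thus $\|r_i\|\le d/\gamma=\rho/2$, and $\Psi\le\rho^k$. In the exact version, Proposition 5.1 shows that every later triple is a state with $\Psi\le\rho^k$.

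The first phase takes $\lceil\ln(2m/\rho)/(2\bar\sigma)\rceil$ iterations and ends with $\mu=m\nu/d$. The second takes $\lceil\ln(3/\varepsilon)/(2\bar\sigma)\rceil$ iterations. At termination,

$$\langle x,y\rangle=\mu\|v\|^2\le\frac{\mu\|z\|^2}{(1-\rho)^2}=\frac{(2+\eta)d\mu}{(1-\rho)^2}\le3d\mu\le\varepsilon m\nu .$$

The initial gap is $m\nu$, so (a) is proved.

For (b), apply Lemma 5.1 with $\delta'=\delta/\mathcal N$ at each iteration, conditionally on the past, and add the failure probabilities. Part (c) follows from (18), (19), (23) and Property 2.2 (b). $\square$

For the SOCP (3), the Newton system also reduces to one of order $d$. With $\Delta x=F'\Delta\zeta$ and $\Delta y=G'\Delta\zeta$, equation (19) is equivalent to

$$ADA^T\lambda=2\sqrt\mu\,AWE_vh,\qquad \Delta y=A^T\lambda,\qquad \Delta x=2\sqrt\mu\,WE_vh-D\Delta y .$$

In this case the algorithm can work directly with $(x,y)$, and all its systems are weighted normal equations for $A$.

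We next remove the need for a centered point, using a variant of the usual artificial problem [11]. No interior feasible point is assumed to exist.

**Theorem 6.2** *Suppose that (2) holds, $1\le d\le m$, and (1) has a solution $\zeta^*$. Let $\zeta^0$ be arbitrary, and let a number $R>0$ be given that bounds the norms of $F(\zeta^0)$, $G(\zeta^0)$, $F(\zeta^*)$ and $G(\zeta^*)$. Then, for $\varepsilon\in(0,1)$, a point $\zeta$ with*

$$\|\Phi_\tau(\zeta)\|\le\varepsilon R\qquad\text{for every }\tau\in(0,4)$$

*can be computed within the bounds of Theorem 6.1, up to absolute constants and with the same probability of success.*

**Proof.** Translate $\zeta$ so that $\zeta^0=0$. Since $\phi_\tau$ is positively homogeneous, we may multiply $F$ and $G$ by a common positive factor and assume that $R=\sqrt m/10$. Put

$$p=e-F(0),\qquad q=e-G(0),\qquad a=1+\tfrac12\langle p,q\rangle .$$

Consider the SOCCP over $\mathcal K\times\mathbb R_+^2$, in the variables $(\zeta,t,t')$, defined by

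$$\widetilde F=\big(F(\zeta)+tp,\ \ t,\ \ a+t(1-a)-\langle q,F'\zeta\rangle\big),$$

$$\widetilde G=\big(G(\zeta)+t'q,\ \ a+t'(1-a)-\langle p,G'\zeta\rangle,\ \ t'\big).$$

The inner product of the linear parts of $\widetilde F$ and $\widetilde G$ equals $\langle F'\zeta,G'\zeta\rangle$, and their common kernel is trivial. So (2) holds for the new pair. The range of $\widetilde G'$ has dimension $d+1$ and is spanned by the rows of

$$\begin{pmatrix}A&-Ap&0\\ q^T&1-a&1\end{pmatrix}.$$

At $(0,1,1)$ both mappings equal $(e,1,1)$, so this point is centered. By block elimination and a rank-one update, each linear system for the new problem reduces to $O(1)$ systems of the same type for the original one.

Run Algorithm 6.1 until the gap $\Delta=\langle\widetilde F,\widetilde G\rangle$ is at most $10^{-4}\varepsilon^2m$, and let $(\zeta,t,t')$ be the output.

At $(\zeta^*,0,0)$, the two mappings take the values $(F(\zeta^*),0,\chi)$ and $(G(\zeta^*),\chi',0)$. We have $a\ge0.395m$, $\|p\|,\|q\|\le1.1\sqrt m$, and $\|F'\zeta^*\|,\|G'\zeta^*\|\le0.2\sqrt m$. Hence $\chi,\chi'\ge m/6$, and this point solves the new problem. Monotonicity between it and the output gives $t\chi'+t'\chi\le\Delta$. Therefore $t+t'\le6\Delta/m$.

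Let $x=F(\zeta)+tp$ and $y=G(\zeta)+t'q$. These vectors lie in $\mathcal K$ and satisfy $\langle x,y\rangle\le\Delta$. Moreover,

$$\|x-F(\zeta)\|+\|y-G(\zeta)\|\le7\Delta/\sqrt m .$$

Let $x'$ and $y'$ be the projections of $x-y$ and $y-x$ onto $\mathcal K$. They are complementary, so $\phi_\tau(x',y')=0$. Also $x-x'=y-y'$, and therefore

$$\|x-x'\|^2=\langle x-x',y-y'\rangle\le\langle x,y\rangle\le\Delta .$$

By (6), $\|\Phi_\tau(\zeta)\|\le4\sqrt\Delta+14\Delta/\sqrt m\le\varepsilon R$. $\square$

# 7 Conclusions

For affine monotone SOCCPs with a centered start or a known bound on a solution, the number of Newton iterations is governed by the square root of the rank of $G'$. The number of cones enters only through logarithms, and their dimensions do not enter. With randomization the same is true of the number of linear systems. In particular, this covers linear SOCPs with $d$ equations and their duals, which have $d$ variables.

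Two questions remain. The first is whether the logarithmic factors can be reduced enough to give a practical method. The second concerns large semidefinite blocks. Our proof uses the fact that the term $\eta\ell_ie$ makes each block of the target well conditioned at little cost, and this relies on every cone having Jordan rank at most two.

# References

[1] F. Alizadeh and D. Goldfarb (2003), *Second-order cone programming*, Mathematical Programming, vol. 95, pp. 3–51.

[2] K. M. Anstreicher (2004), *The volumetric barrier for convex quadratic constraints*, Mathematical Programming, vol. 100, pp. 613–662.

[3] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song (2020), *Solving tall dense linear programs in nearly linear time*, Proceedings of the 52nd ACM Symposium on Theory of Computing, pp. 775–788.

[4] J.-S. Chen and P. Tseng (2005), *An unconstrained smooth minimization reformulation of the second-order cone complementarity problem*, Mathematical Programming, vol. 104, pp. 293–327.

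[5] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang (2026), *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376.

[6] J. Faraut and A. Korányi (1994), *Analysis on Symmetric Cones*, Oxford University Press, New York.

[7] L. Faybusovich (1997), *Euclidean Jordan algebras and interior-point algorithms*, Positivity, vol. 1, pp. 331–357.

[8] M. Fukushima, Z.-Q. Luo and P. Tseng (2002), *Smoothing functions for second-order cone complementarity problems*, SIAM Journal on Optimization, vol. 12, pp. 436–460.

[9] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial (1996), *Primal-dual target-following algorithms for linear programming*, Annals of Operations Research, vol. 62, pp. 197–231.

[10] C. Kanzow and H. Kleinmichel (1998), *A new class of semismooth Newton-type methods for nonlinear complementarity problems*, Computational Optimization and Applications, vol. 11, pp. 227–251.

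[11] M. Kojima, S. Mizuno and A. Yoshise (1989), *A primal-dual interior point algorithm for linear programming*, in Progress in Mathematical Programming (N. Megiddo, ed.), Springer, pp. 29–47.

[12] Y. T. Lee and A. Sidford (2019), *Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves*, arXiv:1910.08033.

[13] N. S. Manoj and K. K. Patel, *Distributionally robust linear regression with block Lewis weights*, preprint.

[14] R. D. C. Monteiro and T. Tsuchiya (2000), *Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions*, Mathematical Programming, vol. 88, pp. 61–83.

[15] Yu. Nesterov and A. Nemirovskii (1994), *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia.

[16] Yu. Nesterov and M. J. Todd (1997), *Self-scaled barriers and interior-point methods for convex programming*, Mathematics of Operations Research, vol. 22, pp. 1–42.

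[17] S.-H. Pan and J.-S. Chen (2010), *A semismooth Newton method for SOCCPs based on a one-parametric class of SOC complementarity functions*, Computational Optimization and Applications, vol. 45, pp. 59–88.

[18] I. F. Pinelis and A. I. Sakhanenko (1986), *Remarks on inequalities for large deviation probabilities*, Theory of Probability and Its Applications, vol. 30, pp. 143–148.

[19] D. A. Spielman and N. Srivastava (2011), *Graph sparsification by effective resistances*, SIAM Journal on Computing, vol. 40, pp. 1913–1926.

# Appendix

We use Bernstein's inequality in the following form [18].

**Lemma A.1** *Let $X_1,\dots,X_S$ be independent copies of a mean-zero random vector $X$ in a Euclidean space. Suppose that $\mathbb E\|X\|^j\le\frac12\,j!\,VL^{j-2}$ for all integers $j\ge2$. Then, for every $t>0$,*

$$\Pr\Big(\Big\|\frac1S\sum_{j=1}^SX_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{St^2}{2(V+Lt)}\Big).$$

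**Proof of Lemma 5.1.** Fix $i$. If $\ell_i=0$, then $\hat z_i=z_i$, so assume that $\ell_i>0$. For a standard Gaussian vector $q$, the vector $B^Tq$ is standard Gaussian in $\mathbb R^d$. Hence $Y=((Pq)_i)^2$ has mean $T_i$.

The variable $\|(Pq)_i\|^2/\ell_i$ is a convex combination of squares of standard Gaussian variables. By Jensen's inequality, its $j$th moment is at most $(2j-1)!!\le2^jj!$. Since $\|Y\|\le\sqrt2\,\|(Pq)_i\|^2$,

$$\mathbb E\|Y-T_i\|^j\le2^j\,\mathbb E\|Y\|^j\le j!\,(6\ell_i)^j .$$

Apply Lemma A.1 with $L=6\ell_i$, $V=72\ell_i^2$ and $t=\alpha\beta\ell_i/12$. Except with probability at most $\delta'/m$, we obtain

$$\|\hat T_i-T_i\|\le\alpha\beta\ell_i/12 .$$

On this event,

$$\|\hat z_i^2-z_i^2\|\le(1+\eta)\,\alpha\beta\ell_i/12\le\alpha\beta\|z_i\|^2/12 .$$

Now $\hat z_i^2-z_i^2=L_{\hat z_i+z_i}(\hat z_i-z_i)$, and $L_{\hat z_i+z_i}\succeq L_{z_i}\succeq\frac\beta6\|z_i\|I$ by Lemma 3.1 (a). Therefore

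$$\|\hat z_i-z_i\|\le\tfrac\alpha2\|z_i\|\le\alpha\|v_i\| .$$

A union bound over the $m$ blocks completes the proof. $\square$
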